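\documentclass[11pt]{amsart}
\usepackage{times,amssymb,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\hv}{hv}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\title[A Sharp Bound for Almost Disjunct Matrices]{A Sharp Lower Bound for Almost Disjunct Matrices with Large Distance and Polynomially Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Non-adaptive \emph{group testing} looks for $t$ defectives among $N$ items by $M$ pooled tests that are fixed in advance. The test matrix is \emph{almost disjunct} with error $\epsilon$ if the union of $t$ random columns contains a further column with probability at most $\epsilon$. Such matrices are usually built from codes of large distance, and random codes need about $t\ln(N/\epsilon)/\ln^2 2$ rows. The counting bound leaves open whether a structured code can do better.

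We show that, for polynomially small error, no code of large distance can. Let $t\to\infty$ arbitrarily slowly, let $t\le N^{1-\Omega(1)}$, and let $\epsilon=N^{-a}$ for a fixed $a>0$. Among matrices in which two columns share $o(\ln N/\ln\ln t)$ rows, the least possible number of rows is $(1+o(1))\,t\ln(N/\epsilon)/\ln^2 2$. The lower bound needs only a mean pairwise statistic of the columns. It assumes neither linearity nor constant weight. We also show that if such a matrix has at most $ct\ln N/\ln^2 2$ rows, with $c<1$ fixed, then almost every union of $t$ columns contains all but $o(\ln N)$ ones of each of at least $N^{1-c-o(1)}$ other columns.
\end{abstract}
\maketitle

\section{Introduction}
In group testing, $t$ out of $N$ items are defective, and a test on a pool of items reports whether the pool contains a defective. A non-adaptive scheme with $M$ tests is described by a binary $M\times N$ matrix. Its outcome is the union of the supports of the defective columns. The simplest decoder, called the cover decoder or COMP, accuses every item whose column lies in this union. We refer to \cite{AJS} for a survey.

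The cover decoder is always correct precisely when the matrix is $t$-disjunct. Kautz and Singleton \cite{KS} obtained disjunct matrices from codes of large minimum distance, and Porat and Rothschild \cite{PR} reached $O(t^2\log N)$ rows in this way. Mazumdar \cite{M11} showed that the same codes need far fewer rows if the decoder may fail on an $\epsilon$ fraction of the defective sets, that is, if the matrix is only \emph{almost disjunct}. His method deduces a property of almost all $t$-tuples of columns from their pairwise statistics.

The number of rows was reduced further in \cite{M16,BM}. Inan, Kairouz, Wootters and \"Ozg\"ur \cite{IKWO} proved that the Kautz--Singleton matrix needs only $O(t\log N)$ rows when $t=\Omega(\log^2N)$. This is the optimal order for $t\le N^{1-\Omega(1)}$, so the remaining question is the constant.

Random matrices of constant or nearly constant column weight are almost disjunct with about $t\ln N/\ln^2 2$ rows \cite{DVPS,JAS}. Tran and Scarlett \cite{TS} recently obtained the same constant for the Kautz--Singleton construction, in the range of parameters that they treat. The counting bound is smaller by a factor of at least $1/\ln2$. For fixed large $t$, this is the gap between the bounds $(\ln2+o(1))/t$ and $1/t$ of D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS} on the capacity of almost disjunct codes. Matching converses are known for particular random ensembles \cite{A,JAS}, but they say nothing about a carefully chosen code.

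\subsection{Results}
We prove a converse with the sharp constant for all codes of large distance. Suppose that $t\to\infty$, that $t\le N^{1-\Omega(1)}$, and that any two columns share $o(\ln N/\ln\ln t)$ rows. For comparison, the Reed--Solomon and Gilbert--Varshamov constructions with $O(t\ln N)$ rows have overlaps $O(\ln N/\ln t)$. We show that error $\epsilon=N^{-a}$, for any fixed $a>0$, requires
\[
M\ \ge\ (1-o(1))\,\frac{t\ln(N/\epsilon)}{\ln^2 2},
\]
and random codes attain this. The number $t$ may grow arbitrarily slowly. Hence the result also applies to a large fixed $t$ and $N\to\infty$, with an error term that vanishes as $t$ grows.

Minimum distance can be replaced by an average. If at most an $N^{-r}$ fraction of all pairs of columns have a larger overlap, where $0<r\le1$ is fixed, then the bound holds with $N^r$ in place of $N$. This is a converse to the principle of \cite{M11}: a mean pairwise statistic also limits how well almost all $t$-tuples can behave.

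For constant $\epsilon$ we prove less. Below $t\ln N/\ln^2 2$ rows by a constant factor, almost every defective set \emph{nearly} covers polynomially many other columns. We do not prove that it covers one exactly, and we do not determine the optimal constant for matrices with no condition on overlaps.

Section~\ref{sec:def} contains the definitions and the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:construction} treats the known constructions and the matching upper bound. Four lemmas are proved in the appendices.

\section{Almost Disjunct Matrices}\label{sec:def}
\subsection{Definitions}
We regard each column of a binary $M\times N$ matrix as a subset of $[M]$. Columns in different positions count as different, even if they are equal as sets. A collection of columns \emph{covers} a set if their union contains it.

\begin{definition}
A matrix is $(t,\epsilon)$-disjunct if a uniformly random set of $t$ columns covers some other column with probability at most $\epsilon$.
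\end{definition}

These are the type-1 $(t,\epsilon)$-disjunct matrices of \cite{M11}.

\subsection{Lower bounds}
Counting outcomes gives $M\ge t\log_2(N/t)+\log_2(1-\epsilon)$. When $t$ is a fixed power of $N$, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL} showed that $(1-o(1))t\ln t/\ln^2 2$ rows are also necessary. Both bounds hold for every decoder.

For the cover decoder, Harris's inequality bounds the \emph{expected} number of covered columns from below, as in the work of M\'ezard and Toninelli \cite{MT}. The expectation could come from rare defective sets that cover many columns at once. This approach therefore leads to $\ln(1/\epsilon)$ rather than $\ln(N/\epsilon)$. It also needs the items to be defective independently, and passing from that model to a fixed $t$ costs too much when $t$ is small compared with $\ln N$.

\subsection{A mean pairwise statistic}
For a positive integer $\lambda$ put
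\[
\omega_\lambda=\frac{1}{N^2}\,\#\{(x,x'):\ |x\cap x'|\ge\lambda\},
\]
where $(x,x')$ runs over all ordered pairs of columns, including those with $x=x'$. All asymptotic statements refer to a sequence of matrices and of values $t$ such that
\begin{equation}\label{eq:regime}
t\to\infty,\qquad t\le N^{1-\delta_0}\quad\text{for a fixed }\delta_0>0 .
\end{equation}

\begin{definition}
Let $0<r\le1$ be fixed. The matrices are \emph{$r$-scattered} if $\omega_\lambda\le N^{-r}$ for some $\lambda=o(\ln N/\ln\ln t)$.
\end{definition}

If distinct columns share fewer than $\lambda$ rows, then $\omega_\lambda\le1/N$. In particular, a code of constant weight $w$ and minimum distance $d$ is $1$-scattered whenever $w-d/2=o(\ln N/\ln\ln t)$.

\subsection{The lower bound for scattered matrices}

\begin{theorem}\label{thm:main}
Fix $c>0$ and $0<r\le1$, and assume \eqref{eq:regime}. Consider $r$-scattered matrices with $M\le c\,t\ln N/\ln^2 2$ rows. Let $S$ be a uniformly random set of $t$ columns, with union $U$.
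\begin{enumerate}
\item[(a)] The probability that $U$ contains a column outside $S$ is at least
\[
N^{-\max\{c-r,\,0\}-o(1)}.
\]
\item[(b)] If $c<r$, then with probability $1-o(1)$ at least $N^{1-c-o(1)}$ columns $x\notin S$ satisfy $|x\setminus U|\le \ln N/\ln\ln t$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix $a>0$ and assume \eqref{eq:regime}. Matrices that are $r$-scattered and $(t,N^{-a})$-disjunct have $M\ge(r+a-o(1))\,t\ln N/\ln^2 2$.
\end{corollary}
\begin{proof}
Otherwise Theorem~\ref{thm:main}(a) applies along a subsequence with some $c<r+a$. Since $\max\{c-r,0\}<a$, the error eventually exceeds $N^{-a}$.
\end{proof}

\emph{Remark:} By part (b), when $c<r$, a cover decoder that forgives $\ln N/\ln\ln t$ negative tests per item fails with probability tending to one.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We expose the defectives in many small groups, as in proofs of the spread lemma \cite{ALWZ,FKNP}. Each column gets a weight, roughly the probability that it would end up covered if from now on the rows became positive independently. We show that with high probability the total weight hardly decreases, as long as no single column carries much of it.

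The difficulty is that the union of a group is far from a set with independent coordinates. For a good code it even determines the group. We therefore inspect only a sparse random sample of rows, which reveals little about the group, and amplify the reward for each sampled row. Averaging over the sample then removes the amplification.

\subsection{Preliminaries}
By adding empty rows we may assume $M=\lfloor ct\ln N/\ln^2 2\rfloor$. Fix $0<\delta<\min\{r,\delta_0\}$. Implied constants depend only on $c,r,\delta$, and $t$ is assumed large. Put
\begin{gather*}
n=\ln N,\quad L=\lceil\ln t\rceil,\quad P=L^{\lceil8/\delta\rceil},\quad K=P^{11},\quad \eta=P^{-12},\\
W=L^4n,\quad T=N^{1-r+\delta},\quad s=\lfloor M/P^2\rfloor,\\
h=\lfloor t/L\rfloor,\quad g=\lfloor(t-3h)/K\rfloor,\quad u=gL^3/t .
\end{gather*}
Since $L\le n$, every fixed power of $L$ is $N^{o(1)}$. Moreover,
\[
P\ge L^8,\qquad Kg=(1-o(1))t,\qquad 1/K\le u\le L^3/K\le P^{-10}.
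\]
Increasing $\lambda$ does not increase $\omega_\lambda$, so we may assume
\begin{equation}\label{eq:lambda}
\lambda\ge n/L,\qquad \lambda\ln L=o(n).
\end{equation}

We replace $S$ by $t$ independent uniform \emph{draws} from the columns. Completing the set of drawn columns at random to a set of size $t$ gives a uniform $S$. A given undrawn column is added with probability at most $t/N=o(1)$. So it suffices to prove both parts for the draws, with ``undrawn'' in place of ``outside $S$''.

Call a row \emph{dense} if it belongs to more than $NL^3/t$ columns. \emph{Discard} a column if it contains more than $W$ non-dense rows, or if it shares at least $\lambda$ rows with each of more than $LN^{1-r}$ columns. By Markov's inequality, $O(N/L)$ columns are discarded. Let $\tilde x$ be empty if $x$ is discarded, and otherwise let it be $x$ without its dense rows. Discarded columns can still be drawn. For a draw $X$ put $p_j=\Pr(j\in\tilde X)$. Then $p_j\le L^3/t$ and $|\tilde x|\le W$, and
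\begin{equation}\label{eq:codegree}
\text{any $\lambda$ rows lie together in at most $LN^{1-r}$ of the sets $\tilde x$.}
\end{equation}

Suppose that a set $D_x\subseteq\tilde x$ is given for every column $x$. For a probability distribution $\pi$ on the columns, define
\[
q_j(\pi)=\pi\{x: j\in D_x\},\qquad q_j^\circ(\pi)=q_j(\pi)\one[q_j(\pi)\le\eta],
\]
and let $\hv(\pi)=\sum_j\big(q_j(\pi)-q_j^\circ(\pi)\big)$ be the mass on the heavy rows. We write $\KL$ for relative entropy, with natural logarithms. The hypothesis on overlaps is used only through the next lemma.

\begin{lemma}\label{lem:light}
If $\max_x\pi(x)\le1/T$, then every distribution $\pi'$ satisfies
\[
\hv(\pi')\le2\lambda+O(L^4)\KL(\pi'\|\pi).
\]
\end{lemma}
The proof is in Appendix~\ref{app:light}. The next lemma splits a distribution into pieces whose marginals are hard to move. It is a variant of the pinning and measure decomposition lemmas of \cite{Mon,RT,Aus,Eld}.

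\begin{lemma}\label{lem:stable}
Every $\pi$ is a finite mixture $\sum_zw_z\pi_z$ with
\[
\sum_zw_z\KL(\pi_z\|\pi)=O(WL/P^2),
\]
such that $\|q(\pi')-q(\pi_z)\|_1\le2P\sqrt{W\KL(\pi'\|\pi_z)}$ for every $z$ and every distribution $\pi'$.
\end{lemma}
The proof is in Appendix~\ref{app:stable}.

\subsection{Sampling the union of a group}
A \emph{group} is a sequence $\mathbf X=(X_1,\dots,X_g)$ of independent draws. Put $Y=\tilde X_1\cup\dots\cup\tilde X_g$. We mark a subset of $Y$ by the following auxiliary experiment.

Sample rows $j_1,\dots,j_s$ uniformly and independently. Let $\cF_l$ be generated by $j_1,\dots,j_l$, by the entries of $\tilde X_1,\dots,\tilde X_g$ in these rows, and by the independent coins used up to time $l$. For each row $j$ put
\[
\phi_{l,j}=\Pr(j\in Y\mid\cF_{l-1}),\qquad
\psi_{l,j}=\min\{\phi_{l,j},\,gp_j\}\,\one[j\notin\{j_1,\dots,j_{l-1}\}].
\]
If $j_l\in Y$, \emph{mark} it with probability $\psi_{l,j_l}/\phi_{l,j_l}$. No row is marked twice, and
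\begin{equation}\label{eq:rate}
\Pr(j\text{ is marked at time }l\mid\cF_{l-1})=\psi_{l,j}/M\le u/M .
\end{equation}
Let $V_l\subseteq Y$ be the set marked by time $l$. Marked rows have been sampled, so for every set $Q$ of rows,
\begin{equation}\label{eq:thin}
\Pr(Q\subseteq V_s\mid\mathbf X)\le(s/M)^{|Q|}\,\one[Q\subseteq Y].
\end{equation}

Define $y_j=\frac1s\sum_{l=1}^s\E\psi_{l,j}$. These numbers are not random, and $0\le y_j\le gp_j\le u$. They account for nearly all the weight of the group.

\begin{lemma}\label{lem:rates}
We have $\sum_j(gp_j-y_j)=O(g\lambda)$.
\end{lemma}
The proof is in Appendix~\ref{app:rates}.

\subsection{One round}
The following lemma is the main step. It says that $Y$ does about as well as a set that contains each row $j$ independently with probability $y_j$.

\begin{lemma}\label{lem:round}
Let $\max_x\pi(x)\le1/T$, let $D_x\subseteq\tilde x$, and let $0\le\theta_j\le P$ for all $j$. Put
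\[
G_x=\one[x\notin\{X_1,\dots,X_g\}]\prod_{j\in D_x}e^{-\theta_jy_j}\big(1+\theta_j\one[j\in Y]\big),
\qquad G=\sum_x\pi(x)G_x .
\]
Let $\alpha=\max_j\theta_jy_j$ and $\gamma=C\big(\alpha\lambda+n/(KL)\big)$, where $C$ is a large enough constant. Then:
\begin{enumerate}
\item[(i)] $\E G\ge e^{-\gamma}$.
\item[(ii)] There are functions $\Delta$ and $R\ge0$ of $\mathbf X$, with $\E\Delta=0$, $\E\Delta^2\le2n^2/(KL^2)$ and $\E R\le\gamma$, such that $\Pr(\ln G<\Delta-R)\le N^{-\delta/6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b_j=\theta_jM/s$, $b=PM/s$ and $\Theta=PuW$. Then
\begin{equation}\label{eq:sizes}
1\le b\le2P^3,\qquad b\eta\le P^{-2},\qquad \Theta\le P^2n/(KL).
\end{equation}
Define the amplified reward and the charge of a column by
\[
B_l(x)=\prod_{j\in D_x\cap V_l}(1+b_j),\qquad f(x)=\sum_{j\in D_x}\theta_jy_j\le\Theta .
\]
Expanding the product and using \eqref{eq:thin}, we get
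\begin{equation}\label{eq:forget}
\E[B_s(x)\mid\mathbf X]\le\prod_{j\in D_x\cap Y}(1+\theta_j).
\end{equation}
By \eqref{eq:rate}, for every $x$ and $l\le s$,
\begin{equation}\label{eq:second}
\E B_l(x)^2\le(1+3b^2uW/M)^s\le\exp(6P^4uW)\le\exp(6W/P^6).
\end{equation}

\emph{Step 1: the marginals do not move.} Decompose $\pi$ by Lemma~\ref{lem:stable} and fix $z$. Write $q=q(\pi_z)$ and $q^\circ=q^\circ(\pi_z)$. Let
\[
H_l=\sum_x\pi_z(x)B_l(x)\ge1,\qquad \hat\pi_l=\pi_zB_l/H_l,\qquad \hat q_l=q(\hat\pi_l).
\]
By Jensen's inequality, $\KL(\hat\pi_l\|\pi_z)\le\ln\sum_x\pi_z(x)B_l(x)^2$. By \eqref{eq:second}, this has expectation at most $6W/P^6$. Hence Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:move}
\E\|\hat q_l-q\|_1\le5W/P^2\qquad(0\le l\le s).
\end{equation}

\emph{Step 2: the reward pays for the charge.} If $j$ is marked at time $l$, then
\[
\ln H_l-\ln H_{l-1}=\ln(1+b_j\hat q_{l-1,j})\ge\ln(1+b_jq_j^\circ)-b\,|\hat q_{l-1,j}-q_j| .
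\]
If nothing is marked, then $H_l=H_{l-1}$. Summing over $l$ gives $\ln H_s\ge\Gamma_z-R'_z$, where
\[
\Gamma_z=\sum_{j\in V_s}\ln(1+b_jq_j^\circ),\qquad R'_z\ge0 .
\]
By \eqref{eq:rate} and \eqref{eq:move}, $\E R'_z\le(sub/M)\cdot5W/P^2=5\Theta/P^2$. Since $b_jq^\circ_j\le P^{-2}$,
\[
\E\Gamma_z=\frac sM\sum_jy_j\ln(1+b_jq_j^\circ)\ge(1-P^{-2})\sum_j\theta_jy_jq_j^\circ ,
\]
and therefore
\[
\E\Gamma_z\ge\sum_j\theta_jy_jq_j-\alpha\hv(\pi_z)-\Theta/P^2 .
\]
Another use of Jensen's inequality gives
\begin{align*}
\ln\sum_x\pi_z(x)B_s(x)e^{-f(x)}&\ge\ln H_s-\sum_j\theta_jy_j\hat q_{s,j}\\
&\ge\ln H_s-\sum_j\theta_jy_jq_j-Pu\|\hat q_s-q\|_1 .
\end{align*}
Combining these estimates, we obtain
\begin{equation}\label{eq:piece}
\ln\sum_x\pi_z(x)B_s(x)e^{-f(x)}\ge(\Gamma_z-\E\Gamma_z)-R_z,
\end{equation}
where $R_z\ge0$ and $\E R_z\le\alpha\hv(\pi_z)+11\Theta/P^2$.

The contribution of time $l$ to $\Gamma_z$ lies in $[0,P^{-2}]$, and its mean given $\cF_{l-1}$ is at most $ubW/M=\Theta/s$. By \eqref{eq:sizes} and $L\le n$, it follows that
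\begin{equation}\label{eq:var}
\E\Gamma_z^2\le\Theta/P^2+\Theta^2\le2n^2/(KL^2).
\end{equation}

\emph{Step 3: averaging over the sample.} Put
\[
G^*=\E\Big[\sum_x\pi(x)B_s(x)e^{-f(x)}\ \Big|\ \mathbf X\Big].
\]
By concavity of the logarithm and \eqref{eq:piece}, $\ln G^*\ge\Delta-R^*$, where
\[
\Delta=\sum_zw_z\E[\Gamma_z-\E\Gamma_z\mid\mathbf X],\qquad R^*=\sum_zw_z\E[R_z\mid\mathbf X].
\]
Clearly $\E\Delta=0$, and \eqref{eq:var} gives the bound on $\E\Delta^2$. By Lemmas~\ref{lem:light} and~\ref{lem:stable},
\[
\sum_zw_z\hv(\pi_z)\le2\lambda+O(nL^9/P^2)=O(\lambda).
\]
Thus $\E R^*=O(\alpha\lambda+n/(KL))$. This is $o(n)$, because $\alpha\le Pu\le1$.

\emph{Step 4: removing the drawn columns.} By \eqref{eq:forget}, $G\ge G^*-\xi$, where
\[
\xi=\E\Big[\sum_{x\in\{X_1,\dots,X_g\}}\pi(x)B_s(x)\ \Big|\ \mathbf X\Big].
\]
A given column is in the group with probability at most $g/N\le N^{-\delta}$. By the Cauchy--Schwarz inequality and \eqref{eq:second},
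\[
\E\xi\le N^{-\delta/2}\exp(3W/P^6)\le N^{-\delta/3}.
\]
Hence
\[
\E G\ge e^{-\E R^*}-N^{-\delta/3}\ge e^{-\E R^*}(1-N^{-\delta/7}).
\]
Also $G^*\ge e^{-\Theta}=N^{-o(1)}$. So $G\ge G^*(1-N^{-\delta/7})$ unless $\xi>N^{-\delta/6}$, an event of probability at most $N^{-\delta/6}$. Since $N^{-\delta/7}\le n/(KL)$, both claims follow, with $R=R^*+2N^{-\delta/7}$.
\end{proof}

\subsection{All the rounds}
The rounds will leave a few ones of a column uncovered. The following lemma deals with these.

\begin{lemma}\label{lem:finish}
All but at most $2N/L$ columns $x$ have the following property. For every $D\subseteq x$, the probability that $2h$ draws avoid $x$ and cover $D$ is at least
$N^{-o(1)}\big(L^{-8|D|}-N^{-L/2}\big)$, where the $o(1)$ does not depend on $x$ or $D$.
\end{lemma}
The proof is in Appendix~\ref{app:finish}. We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
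Divide the first $Kg$ draws into $K$ groups. Let $A_i$ be the union of the sets $\tilde X$ over the first $i$ groups. For $0\le i\le K$ put
\[
\rho_j(i)=1-(1-1/P)(1-y_j)^{K-i},\qquad \Phi_i(x)=\prod_{j\in\tilde x\setminus A_i}\rho_j(i),
\]
except that $\Phi_i(x)=0$ if $x$ was drawn in one of the first $i$ groups.

In round $i$, for $0\le i<K$, we expose group $i+1$. We use the notation of Lemma~\ref{lem:round} with
\[
D_x=\tilde x\setminus A_i,\qquad \theta_j=1/\rho_j(i+1)-1\le P .
\]
Since $\rho_j(i)=\rho_j(i+1)(1+\theta_jy_j)$, we have
\begin{equation}\label{eq:update}
\Phi_{i+1}(x)\ge\Phi_i(x)\,G_x .
\end{equation}
Let $\alpha_i$ and $\gamma_i$ be the parameters of that lemma in round $i$. They are not random. If $k=K-i-1\ge1$ and $y_j>0$, then
\[
\theta_j\le\frac1{(1-y_j)^{-k}-1}\le\frac1{ky_j},
\]
so $\alpha_i\le1/k$. Also $\alpha_{K-1}\le1$. By \eqref{eq:lambda},
\begin{equation}\label{eq:total}
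\sum_{i<K}\gamma_i=O(\lambda\ln L+n/L)=o(n).
\end{equation}

\emph{The candidates.} Call $x$ \emph{slow in round $i$} if some choice of $D_x\subseteq\tilde x$ gives $\E G_x<e^{-\gamma_i}$. Fewer than $T$ columns are slow in a given round, since otherwise the uniform distribution on them would contradict Lemma~\ref{lem:round}(i).

Let $\cC$ consist of the columns that are not discarded, are not slow in any round, and have the property in Lemma~\ref{lem:finish}. Since $KT=o(N)$, we have $|\cC|=(1-o(1))N$. By \eqref{eq:update} and \eqref{eq:total}, every $x\in\cC$ satisfies
\begin{equation}\label{eq:annealed}
\E[\Phi_K(x)\mid\text{first $i$ groups}]\ge N^{-o(1)}\Phi_i(x).
\end{equation}

\emph{The initial weight.} Put $Z_i=\sum_{x\in\cC}\Phi_i(x)$, which is positive because $|\cC|>t$. We have $\rho_j(0)\ge\max\{1/P,\,1-e^{-Ky_j}\}$. We also use the standard inequality
\[
v\ln\frac1{1-e^{-v}}\le\ln^2 2\qquad(v>0).
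\]
With Lemma~\ref{lem:rates}, these give
\begin{align*}
\frac1N\sum_x\ln\frac1{\Phi_0(x)}=\sum_jp_j\ln\frac1{\rho_j(0)}
&\le\frac{M\ln^2 2}{Kg}+\sum_j\Big(p_j-\frac{y_j}g\Big)\ln P\\
&\le(c+o(1))\,n .
\end{align*}
All terms on the left are nonnegative. So Jensen's inequality over $\cC$ yields $Z_0\ge N^{1-c-o(1)}$.

\emph{The weight is preserved.} Let $\tau$ be the first $i<K$ with $\max_{x\in\cC}\Phi_i(x)>Z_i/T$, and let $\tau=K$ if there is none. For $i<\tau$, condition on the first $i$ groups and apply Lemma~\ref{lem:round}(ii) to the distribution $\Phi_i/Z_i$ on $\cC$. By \eqref{eq:update}, outside an event of probability at most $KN^{-\delta/6}=o(1)$,
\[
\ln Z_\tau\ge\ln Z_0+\sum_{i<\tau}\Delta_i-\sum_{i<\tau}R_i .
\]
The first sum is a stopped martingale with second moment at most $2n^2/L^2$. The second sum is nonnegative and has mean $o(n)$ by \eqref{eq:total}. Therefore, with probability $1-o(1)$,
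\begin{equation}\label{eq:good}
Z_\tau\ge N^{1-c-o(1)} .
\end{equation}

\emph{The dense rows.} Let $F$ be the set of dense rows missed by the $h$ draws that follow the $K$ groups. Then $\E|F|\le Me^{-hL^3/t}\le n/L^2$. So $|F|\le n/L$ with probability $1-o(1)$.

\emph{Part (b).} Choose $\delta<r-c$. As $\Phi_i\le1$, the event $\tau<K$ implies $Z_\tau<T$, which is incompatible with \eqref{eq:good}. Thus $Z_K\ge N^{1-c-o(1)}$ with probability $1-o(1)$.

The columns with $\Phi_K(x)<1/N$ contribute at most $1$ to $Z_K$. Hence at least $N^{1-c-o(1)}$ columns of $\cC$ have
\[
\Phi_K(x)=P^{-|\tilde x\setminus A_K|}\ge1/N .
\]
With probability $1-o(1)$, at least half of them also avoid the remaining draws. The number of uncovered ones in each is at most $n/\ln P+n/L\le n/\ln\ln t$.

\emph{Part (a).} Condition on the $K$ groups, and let $x\in\cC$ be undrawn so far. With probability $1-o(1)$, the next $h$ draws avoid $x$ and leave $|F|\le n/L$. The uncovered part $D$ of $x$ then lies in $(\tilde x\setminus A_K)\cup F$. Since $L^8\le P^\delta$, we get $L^{-8|D|}\ge N^{-o(1)}\Phi_K(x)^\delta$. At least $2h$ draws remain, so Lemma~\ref{lem:finish} gives
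\begin{equation}\label{eq:fail}
\Pr(\text{an undrawn column is covered})\ge N^{-o(1)}\,\E\max_{x\in\cC}\Phi_K(x)^\delta-N^{-L/2}.
\end{equation}

To bound the expectation, condition on the first $\tau$ groups and assume \eqref{eq:good}. If $\tau=K$, the maximum is at least $(Z_K/N)^\delta\ge N^{-c\delta-o(1)}$. If $\tau<K$, then some $x\in\cC$ has
\[
\Phi_\tau(x)>Z_\tau/T\ge N^{r-c-\delta-o(1)} .
\]
By \eqref{eq:annealed} and $\Phi_K^\delta\ge\Phi_K$, the maximum then has conditional mean at least $N^{r-c-\delta-o(1)}$.

Since $L\to\infty$, the right side of \eqref{eq:fail} is at least $N^{-\max\{c\delta,\;c-r+\delta\}-o(1)}$. As $\delta$ can be arbitrarily small, part (a) follows.
\end{proof}

\section{Constructions}\label{sec:construction}
The Kautz--Singleton map \cite{KS} turns a $q$-ary code of length $w$ into a matrix with $qw$ rows. A codeword $(v_1,\dots,v_w)$ becomes the column $\{(i,v_i):i\le w\}$. The overlap of two columns is the number of positions in which the codewords agree.

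\subsection{Consequences of Theorem \ref{thm:main} for known constructions}
Let $q=\Theta(t)$ and $w=O(\ln N)$, so that $M=O(t\ln N)$. Two words of a Reed--Solomon code agree in fewer than $\log_qN$ positions. Two words of a code attaining the Gilbert--Varshamov bound, the kind used in \cite{PR,M11}, agree in at most $\log_q(2^wN)+1$ positions.

In both cases the overlaps are $O(\ln N/\ln t)$, so the matrices are $1$-scattered. By Corollary~\ref{cor}, under \eqref{eq:regime}, no choice of evaluation points or generator matrix gives error $N^{-a}$ with fewer than $(1+a-o(1))\,t\ln N/\ln^2 2$ rows.

\subsection{A matching construction}
The upper bound is the usual random coding estimate; compare \cite{DVPS,JAS}. We include it to check that it is attained by matrices with small overlaps.

\begin{proposition}\label{prop:upper}
Fix $a>0$ and assume \eqref{eq:regime}. There are $(t,N^{-a})$-disjunct matrices of constant column weight with $(1+a+o(1))\,t\ln N/\ln^2 2$ rows, in which distinct columns share $O(\ln N/\ln t)$ rows.
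\end{proposition}
\begin{proof}
Let $q=\lceil t/\ln2\rceil$ and $\rho=1-(1-1/q)^t=1/2+o(1)$. Let $w$ be the least integer with $N\rho^w\le N^{-a}/4$. Apply the Kautz--Singleton map to $N$ independent uniform words. The matrix has the stated number of rows.

A given set of $t$ columns covers a given other column with probability $\rho^w$. By Markov's inequality, the matrix is $(t,N^{-a})$-disjunct with probability at least $3/4$.

Two words agree in $\lambda$ or more positions with probability at most $2^wq^{-\lambda}$. This is at most $N^{-3}$ for $\lambda=\lceil(w+3\ln N)/\ln q\rceil$. A union bound over the pairs completes the proof.
\end{proof}

Combining Corollary~\ref{cor} with Proposition~\ref{prop:upper}, we obtain the sharp result.

\begin{theorem}\label{thm:sharp}
Fix $a>0$, put $\epsilon=N^{-a}$, and assume \eqref{eq:regime}. Every sequence of $(t,\epsilon)$-disjunct matrices whose distinct columns share $o(\ln N/\ln\ln t)$ rows has
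\[
\liminf\ \frac{M\ln^2 2}{t\ln(N/\epsilon)}\ \ge\ 1 ,
\]
and for some such sequence the ratio tends to $1$.
\end{theorem}

\section{Conclusion}
For polynomially small error and $t\to\infty$ with $t\le N^{1-\Omega(1)}$, random codes give asymptotically optimal almost disjunct matrices among all codes with overlaps $o(\ln N/\ln\ln t)$. Within this class, algebraic structure can make a construction explicit but cannot improve its leading constant.

Two questions remain. The first is whether the bound holds for constant $\epsilon$. Our proof pays a factor $N^{-o(1)}$ in probability to cover the last $o(\ln N)$ ones of a column, and this is the only difference between the two parts of Theorem~\ref{thm:main} when $c<r$. The second is whether the condition on overlaps can be removed. By Corollary~\ref{cor}, a matrix that beats random codes by a constant factor at error $N^{-a}$ must be clustered: for every $\lambda=o(\ln N/\ln\ln t)$, its columns must on average share at least $\lambda$ rows with $N^{\Omega(1)}$ others.

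\appendix
\section{Proof of Lemma \ref{lem:light}}\label{app:light}
Let $Q=\{j:q_j(\pi')>\eta\}$. Since $\sum_jq_j(\pi')\le W$, we have $|Q|\le W/\eta$. Let $\cB$ be the set of columns with $|D_x\cap Q|\ge\lambda$. By \eqref{eq:lambda},
\[
\binom{|Q|}{\lambda}\le\Big(\frac{eW}{\eta\lambda}\Big)^\lambda\le(eL^5P^{12})^\lambda=N^{o(1)} .
\]
So \eqref{eq:codegree} gives $|\cB|\le N^{1-r+o(1)}$, and hence $\pi(\cB)\le N^{-\delta/2}$.

We may assume that $\KL(\pi'\|\pi)$ is finite. Put $v=\pi'/\pi$. The function $v\ln v-v+1$ is nonnegative, so
\[
\KL(\pi'\|\pi)=\sum_x\pi(x)\,(v\ln v-v+1)\ge\Big(\frac{\delta n}4-1\Big)\,\pi'\{v>N^{\delta/4}\}.
\]
It follows that $\pi'(\cB)\le N^{-\delta/4}+O(1/n)\KL(\pi'\|\pi)$. Finally,
\[
\hv(\pi')=\sum_x\pi'(x)|D_x\cap Q|\le\lambda+W\pi'(\cB).
\]
The lemma follows because $WN^{-\delta/4}\le\lambda$ and $W/n=L^4$. \qed

\section{Proof of Lemma \ref{lem:stable}}\label{app:stable}
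On the simplex of distributions consider the continuous function
\[
\Psi(\pi')=\sum_jq_j(\pi')\ln q_j(\pi')-P^2\sum_x\pi'(x)\ln\pi'(x).
\]
Choose a finite decomposition $\pi=\sum_zw_z\pi_z$, with all $w_z>0$, that maximizes $\sum_zw_z\Psi(\pi_z)$. It exists because the convex hull of the graph of $\Psi$ is compact.

Compare it with the trivial decomposition. Since $q_j\ln q_j\le0$ and $\sum_jq_j(\pi)\le W\le M$,
\[
P^2\sum_zw_z\KL(\pi_z\|\pi)\le\sum_jq_j(\pi)\ln\frac1{q_j(\pi)}\le W\ln\frac{eM}W=O(WL).
\]

For the second claim we may assume that $\pi'$ is supported inside the support of $\pi_z$. For small $\sigma>0$ we can write $\pi_z=\sigma\pi'+(1-\sigma)\pi''$ with $\pi''$ a distribution. By maximality,
\[
\sigma\Psi(\pi')+(1-\sigma)\Psi(\pi'')\le\Psi(\pi_z).
\]
Equality holds at $\sigma=0$, so the right derivative of the left side at $0$ is not positive. With $q=q(\pi_z)$ and $q'=q(\pi')$, this reads
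\[
\sum_j\Big(q'_j\ln\frac{q'_j}{q_j}-q'_j+q_j\Big)\le P^2\KL(\pi'\|\pi_z).
\]
Here rows with $q_j=0$ also have $q'_j=0$ and are omitted. The $j$th term is at least $(\sqrt{q'_j}-\sqrt{q_j})^2$, because $\ln v\ge2(1-v^{-1/2})$. By the Cauchy--Schwarz inequality,
\[
\|q'-q\|_1^2\le\sum_j\big(\sqrt{q'_j}+\sqrt{q_j}\big)^2\sum_j\big(\sqrt{q'_j}-\sqrt{q_j}\big)^2\le4WP^2\KL(\pi'\|\pi_z).
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:rates}}\label{app:rates}
Take $D_x=\tilde x$, and let $\mu$ be the uniform distribution on all columns. Note that $1/N\le1/T$. Fix $l$ and condition on $j_1,\dots,j_{l-1}$.

Let $\mu_i$ be $\mu$ conditioned on agreeing with $\tilde X_i$ in these rows. The random distributions $\mu_1,\dots,\mu_g$ are independent and have mean $\mu$. Given $\cF_{l-1}$, the draws are independent with laws $\mu_i$, since the coins carry no information about them.

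The mean of $\KL(\mu_i\|\mu)$ is the entropy of the revealed entries of $\tilde X_i$. There are at most $s$ of these, and each is $1$ with probability at most $L^3/t$. So this entropy is at most $s(L^3/t)(L+1)=O(nL^4/P^2)$. By Lemma~\ref{lem:light}, $\E\hv(\mu_i)=O(\lambda)$.

Put $\Sigma_j=\sum_iq_j^\circ(\mu_i)$. Then
\[
\E\Sigma_j\le gp_j\le u,\qquad\sum_j(gp_j-\E\Sigma_j)=g\,\E\hv(\mu_1)=O(g\lambda).
\]
The terms of $\Sigma_j$ are independent and lie in $[0,\eta]$, so its variance is at most $\eta u$. Hence $v_j=\min\{\Sigma_j,gp_j\}$ satisfies $\E v_j\ge\E\Sigma_j-\sqrt{\eta u}$. Moreover,
\[
\phi_{l,j}=1-\prod_i\big(1-q_j(\mu_i)\big)\ge1-e^{-v_j}\ge v_j-u^2 .
\]
Thus $\psi_{l,j}\ge v_j-u^2$ if $j$ has not been sampled before. For the at most $s$ other rows, $\psi_{l,j}=0\ge v_j-u$. Therefore
\[
\sum_j(gp_j-\E\psi_{l,j})\le O(g\lambda)+Mu\big(\sqrt{\eta/u}+u+s/M\big).
\]
Here $Mu=O(gnL^3)$, and the bracket is $O(P^{-1/2})=O(L^{-4})$. So the last term is $O(gn/L)=O(g\lambda)$. Averaging over the sampled rows and over $l$ proves the lemma. \qed

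\section{Proof of Lemma \ref{lem:finish}}\label{app:finish}
Put $k=\lceil n/L^2\rceil$ and $\kappa=nL^2/t$. We first reduce $D$ to fewer than $k$ rows, and then cover these directly.

\emph{Reduction.} Call $x$ \emph{poor} if it contains a $k$-set $Q_x$ such that a draw $X$ satisfies
\[
\E\big[\one[X\ne x]\,L^{8|Q_x\cap X|}\big]<e^\kappa .
\]
Suppose that a fraction $\sigma\ge1/L$ of the columns is poor. Let $x,x'$ be independent uniform poor columns. We use the Cauchy--Schwarz inequality on the sets of each size $i$, and then $\binom ki/\binom Mi\ge(k/(eM))^i$. This gives
\begin{align*}
\E L^{8|Q_x\cap Q_{x'}|}&=\sum_{Q\subseteq[M]}(L^8-1)^{|Q|}\Pr(Q\subseteq Q_x)^2
\ge\sum_{i=0}^k(L^8-1)^i\frac{\binom ki^2}{\binom Mi}\\
&\ge\Big(1+\frac{(L^8-1)k}{eM}\Big)^k\ge e^{v},\qquad v=\frac{L^8k^2}{3M},
\end{align*}
where the last step uses $L^8k/M\to0$. A draw $X$ is poor with probability $\sigma$. So, averaging over both $x$ and $X$,
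\[
\E L^{8|Q_x\cap X|}\ge1-\sigma+\sigma e^v\ge e^{\sigma v}\ge\exp\Big(\frac{L^3n^2}{3M}\Big)\ge e^{2\kappa}.
\]
The event $X=x$ contributes $L^{8k}/N\le1/t\le\kappa\le e^{2\kappa}-e^\kappa$. This contradicts the definition of poor. Hence at most $N/L$ columns are poor.

Suppose that $x$ is not poor, and let $D\subseteq x$. Let $D^{(i)}$ be the part of $D$ missed by the first $i$ draws. The process
\[
L^{-8|D^{(i)}|}\,e^{-\kappa i}\,\one[\text{the first $i$ draws avoid }x],
\]
stopped when $|D^{(i)}|<k$ or $i=h$, is a submartingale. It is at most $1$ always, and at most $e^{-\kappa h}\le N^{-L/2}$ at time $h$. Consequently, with probability at least $L^{-8|D|}-N^{-L/2}$, it stops with $|D^{(i)}|<k$ and $x$ undrawn.

\emph{Covering the rest.} We adapt the classical count of own subsets for cover-free families \cite{EFF}. If $k=1$, nothing is left to cover. Otherwise put $m=\lceil k/h\rceil$ and $J=(eM/m)^m$. There are at most $J$ sets of at most $m$ rows. Since $M/m\le Mh/k=O(t^2L)$, we have $\ln J=O(mL)$.

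We claim that $2LJ\le N$. If $m=1$, this follows from $J=eM$ and \eqref{eq:regime}. If $m\ge2$, then $m\le2k/h$, and so $\ln J=o(n)$.

Call a set of at most $m$ rows \emph{rare} if fewer than $N/(LJ)$ columns contain it. At most $N/L$ columns contain a rare set. Suppose that $x$ contains none. Split the at most $k-1$ remaining rows into at most $\lceil(k-1)/m\rceil\le h$ pieces of size at most $m$, and assign one fresh draw to each piece.

Each of these draws contains its piece and differs from $x$ with probability at least $1/(2LJ)$. All of them do so with probability at least
\[
\exp\big(-O((k-1)L)\big)\ge\exp\big(-O(n/L)\big)=N^{-o(1)}.
\]
Finally, whatever the value of $k$, the unused draws avoid $x$ with probability at least $1/2$. \qed

\begin{thebibliography}{99}
\bibitem{A} M.~Aldridge, \emph{The capacity of Bernoulli nonadaptive group testing}, IEEE Trans. Inform. Theory 63 (2017); arXiv:1511.05201.
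\bibitem{AJS} M.~Aldridge, O.~Johnson and J.~Scarlett, \emph{Group testing: an information theory perspective}, Found. Trends Commun. Inf. Theory 15 (2019); arXiv:1902.06002.
\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang, \emph{Improved bounds for the sunflower lemma}, Ann. of Math. 194 (2021).
\bibitem{Aus} T.~Austin, \emph{Multi-variate correlation and mixtures of product measures}, Kybernetika 56 (2020).
\bibitem{BM} A.~Barg and A.~Mazumdar, \emph{Group testing schemes from codes and designs}, IEEE Trans. Inform. Theory 63 (2017); arXiv:1510.02873.
\bibitem{CGHL} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth and P.~Loick, \emph{Optimal group testing}, Combin. Probab. Comput. 30 (2021).
\bibitem{DVPS} A.~G.~D'yachkov, I.~V.~Vorobyev, N.~A.~Polyanskii and V.~Yu.~Shchukin, \emph{Almost disjunctive list-decoding codes}, Probl. Inf. Transm. 51 (2015).
\bibitem{Eld} R.~Eldan, \emph{Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation}, Probab. Theory Related Fields 176 (2020).
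\bibitem{EFF} P.~Erd\H{o}s, P.~Frankl and Z.~F\"uredi, \emph{Families of finite sets in which no set is covered by the union of $r$ others}, Israel J. Math. 51 (1985).
\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan and J.~Park, \emph{Thresholds versus fractional expectation-thresholds}, Ann. of Math. 194 (2021).
\bibitem{IKWO} H.~A.~Inan, P.~Kairouz, M.~Wootters and A.~\"Ozg\"ur, \emph{On the optimality of the Kautz--Singleton construction in probabilistic group testing}, IEEE Trans. Inform. Theory 65 (2019); arXiv:1808.01457.
\bibitem{JAS} O.~Johnson, M.~Aldridge and J.~Scarlett, \emph{Performance of group testing algorithms with near-constant tests per item}, IEEE Trans. Inform. Theory 65 (2019).
\bibitem{KS} W.~H.~Kautz and R.~C.~Singleton, \emph{Nonrandom binary superimposed codes}, IEEE Trans. Inform. Theory 10 (1964).
\bibitem{M11} A.~Mazumdar, \emph{Construction of almost disjunct matrices for group testing}, arXiv:1111.5003 (2011).
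\bibitem{M16} A.~Mazumdar, \emph{Nonadaptive group testing with random set of defectives}, IEEE Trans. Inform. Theory 62 (2016); arXiv:1503.03597.
\bibitem{MT} M.~M\'ezard and C.~Toninelli, \emph{Group testing with random pools: optimal two-stage algorithms}, IEEE Trans. Inform. Theory 57 (2011).
\bibitem{Mon} A.~Montanari, \emph{Estimating random variables from random sparse observations}, Eur. Trans. Telecommun. 19 (2008).
\bibitem{PR} E.~Porat and A.~Rothschild, \emph{Explicit non-adaptive combinatorial group testing schemes}, Proc. ICALP 2008; arXiv:0712.3876.
\bibitem{RT} P.~Raghavendra and N.~Tan, \emph{Approximating CSPs with global cardinality constraints using SDP hierarchies}, Proc. SODA 2012.
\bibitem{TS} T.-K.~Tran and J.~Scarlett, \emph{Improved constants in the Kautz--Singleton construction for probabilistic group testing}, arXiv:2611.25468 (2026).
\end{thebibliography}

\end{document}
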